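\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,stmaryrd,booktabs,hyperref}

\newcommand{\Vect}{\mathbf{Vect}}
\newcommand{\Vectop}{\mathbf{Vect}^{\mathrm{op}}}
\newcommand{\Copow}{\mathsf{Copow}}
\newcommand{\Fam}{\mathsf{Fam}}
\newcommand{\Synp}{\mathsf{Syn}_{+}}
\newcommand{\Dat}{\mathsf{Dat}}
\newcommand{\Ddep}{\overleftarrow{\mathcal D}_{\mathrm{dep}}}
\newcommand{\Th}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\R}{\mathsf R}
\newcommand{\inl}{\mathsf{inl}}
\newcommand{\inr}{\mathsf{inr}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\tr}{^{\mathsf T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Identity-Preserving Simply Typed Reverse-Mode Automatic Differentiation: A Width Trichotomy via Representations of Algebraic Theories}
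\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Identity-Preserving Simply Typed Reverse-Mode AD}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Reverse-mode automatic differentiation with variants can be carried out with one
cotangent space per type, provided that a projector selects the valid cotangents.
The known transformation is only a semifunctor: it sends identities to projectors.
We ask whether it can be replaced by a functor into the same concrete model, with
finite-dimensional cotangent spaces at all data types, and how large these spaces
must be.

For differentiable scalar primitives, including a constant, the answer is
determined by the first-order equations declared among them. The least dimension
at $1+\mathsf{real}^n$ is $\Theta(n)$ if the equations have a nonzero
finite-dimensional linear model. Otherwise it is $\Theta(q^n)$, where $q$ is the
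size of their smallest nontrivial finite model. If they have neither kind of
model, no such functor exists. Under the commutative ring laws with constant
folding, the least dimension is exactly $2^n-1$ for integer literals and, when
$n\ge2$, exactly $3^n-1$ for dyadic literals. For rational literals no such
functor exists.

The proof reduces the problem to linear representations of a Lawvere theory and
establishes a growth dichotomy for them. In particular, a Lawvere theory with a
constant has a nonconstant finite-dimensional real representation precisely when
it has a nonzero linear model or a nontrivial finite model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reverse-mode automatic differentiation (AD) equips a program with a
backpropagator, which carries output cotangents to input cotangents. By the chain
rule, this assignment respects composition and identities. Combinatory Homomorphic
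Automatic Differentiation (CHAD) accordingly defines the transformation as a
functor on programs modulo their equations~\cite{VS22,LV23}.

The simply typed model of CHAD is $\Copow(\Vectop)$, in which a type has a single
cotangent space. At a variant type, the dimension of the true cotangent space
varies with the branch. Lucatelli Nunes, Simm, and V\'ak\'ar reconcile these facts
by placing all the fibres in an ambient space and recording the valid one by a
projector $p=\iota\rho$~\cite{LSV26}. Their ambient backpropagator is
\begin{equation}\label{eq:ambient}
\iota_{\tau,x}\,Df(x)\tr\rho_{\sigma,f(x)}.
\end{equation}
It preserves composition but sends the identity to $p$, so it is a semifunctor.
They also prove that $\Copow(\Vectop)$ lacks some binary coproducts. This does not
say whether identities had to be given up. Can the backpropagators be redefined on
the invalid coordinates, in larger ambient spaces if necessary, so that they form
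a functor? We call such a functor a \emph{rectification}, and the dimension of its
ambient space at a type its \emph{width} there. A constant infinite-dimensional
summand always gives a rectification, so the question concerns finite width.

Our starting point is that a functor must also act on the branches that are not
taken. No primal value is available there, so this action depends only on the
program text and must respect the declared equations. It is a linear
representation of the Lawvere theory $\Th$ of the primitives. Conversely, such a
representation can be used on the inactive branches, while exterior powers of the
derivative fill the same number of coordinates on the active branch. The least
width is therefore an invariant of the equations, although \eqref{eq:ambient} does
not depend on them at all. Some of its values are as follows. The ring laws are
commutative and include constant folding.

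\begin{center}
\begin{tabular}{l@{\qquad}l}
\toprule
Declared equations & Least width at $1+\mathsf{real}^n$\\
\midrule
none & $n$\\
ring laws, integer literals & $2^n-1$\\
ring laws, dyadic literals & $3^n-1$ \quad($n\ge2$)\\
ring laws, rational literals & no finite-width rectification\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Contributions.}
We work with differentiable scalar primitives, at least one constant, and
first-order equations.
\begin{enumerate}
\item We prove a growth dichotomy for finite-dimensional real representations of
any Lawvere theory with a constant (Theorem~\ref{thm:growth}). It assumes neither
additivity nor any finiteness of the theory.
\item We build rectifications from representations, and show that the construction
attains the least possible width at every variant with at least two branches
(Theorems~\ref{thm:construction} and~\ref{thm:extraction}).
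\item We deduce that the least width is linear, exponential, or unattainable in
finite dimensions (Theorem~\ref{thm:main}), and compute it for polynomial
arithmetic (Corollary~\ref{cor:rings}). The lower bounds apply to every
finite-width functor whose backward maps distinguish a constant program from the
identity.
\end{enumerate}

Section~\ref{sec:setting} states the problem, Section~\ref{sec:reps} proves the
growth dichotomy, Section~\ref{sec:construction} gives the construction, and
Section~\ref{sec:optimality} proves its optimality. Appendix~\ref{app:higher}
extends rectifications to function types.

\section{Functorial reverse AD and the product obstruction}
\label{sec:setting}

This section fixes the source language and the functors to be compared. It then
shows that preservation of products cannot be required of them.

\subsection{Source theory and concrete targets}

\paragraph{Source-language assumption.}
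There is one ground type $\R=\mathsf{real}$, and $\mathsf{real}^n$ is identified
with the product $\R^n$. Each primitive has a type $\R^k\to\R$ and denotes a
differentiable function. At least one primitive $c$ has arity zero. The declared
equations relate terms built from variables and primitives, and they hold in
$\RR$.

These data present a Lawvere theory $\Th$~\cite{Law63}. Its objects are the $\R^n$,
and its arrows are tuples of terms modulo the equations. We write $!$ for the
arrow to $1=\R^0$. A \emph{model} is a set with operations satisfying the
equations; it is \emph{nontrivial} if it has at least two elements. A
\emph{linear model} is a finite-dimensional real vector space with linear
operations satisfying the equations. Every constant then denotes $0$.
Equivalently, a linear model is a finite-product-preserving functor from $\Th$ to
finite-dimensional vector spaces.

By distributivity, every data type is isomorphic to a finite sum of powers of
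$\R$. We therefore use the category $\Dat$ of finite families of objects of $\Th$.
An arrow
$$
t=(u,(t_i)):\tau=\sum_{i\in I}\R^{n_i}\longrightarrow\sigma=\sum_{l\in J}\R^{m_l}
$$
consists of a function $u:I\to J$ and arrows $t_i:\R^{n_i}\to\R^{m_{u(i)}}$. The
elements of $I$ are the \emph{branches} of $\tau$, and
$\sem\tau=\coprod_i\RR^{n_i}$.

An object of $\Fam(\Vectop)$ is a family $(V_a)_{a\in A}$ of real vector spaces.
An arrow to $(W_b)_{b\in B}$ is a function $f:A\to B$ with backward linear maps
$f_a^*:W_{f(a)}\to V_a$, and $(gf)^*_a=f_a^*g^*_{f(a)}$. The full subcategory of
constant families $(A,V)$ is $\Copow(\Vectop)$. Its terminal object is $(1,0)$, and
its binary products are $(A\times B,V\oplus W)$.

Let $\Synp$ be the bicartesian closed syntax generated by $\Th$, and let
$\Ddep:\Synp\to\Fam(\Vectop)$ be dependent reverse CHAD~\cite{LV23}. On $\Dat$, its
fibre at a point $x$ of branch $i$ is $T^*_\tau(x)=(\RR^{n_i})^*$. Its backward map
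there is $Dt(x)\tr$, the transposed Jacobian of $t_i$.

\subsection{Rectifications and width}

For a functor $F:\Dat\to\Copow(\Vectop)$, write $F(\tau)=(A_\tau,V_\tau)$. The
\emph{width} of $F$ at $\tau$ is $\dim V_\tau$, and $F$ has \emph{finite width} if
this is finite for every object $\tau$ of $\Dat$.

\begin{definition}[Rectification]
The functor $F$ is a \emph{rectification} if its primal part is $\sem-$ and there
are linear maps
$$
T^*_\tau(x)\xrightarrow{\iota_{\tau,x}}V_\tau\xrightarrow{\rho_{\tau,x}}T^*_\tau(x),
\qquad\rho_{\tau,x}\iota_{\tau,x}=1,
$$
such that, for every $t:\tau\to\sigma$ and $y=\sem t(x)$,
$$
F(t)^*_x\,\iota_{\sigma,y}=\iota_{\tau,x}Dt(x)\tr,
\qquad
\rho_{\tau,x}F(t)^*_x=Dt(x)\tr\rho_{\sigma,y}.
$$
\end{definition}

Thus dependent CHAD is a natural retract of $F$. Composing $F(t)^*_x$ with the
projector $\iota_{\tau,x}\rho_{\tau,x}$ gives \eqref{eq:ambient}, so a
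rectification agrees with the semifunctorial formula on the valid fibres. The same
definition makes sense on $\Synp$. Appendix~\ref{app:higher} shows that every
rectification on $\Dat$ extends to $\Synp$, so the widths attainable at data types
are the same for both categories.

For lower bounds we need much less than correctness.

\begin{definition}[Sensitivity]
A functor $F:\Dat\to\Copow(\Vectop)$, with arbitrary primal part, is
\emph{sensitive} if, for some $a\in A_1$, the backward map of $F(c!):F(\R)\to F(\R)$
at the point $F(c)(a)$ is not the identity.
\end{definition}

Every rectification is sensitive, because the derivative of $c!$ is zero.

\begin{proposition}[Product obstruction]
\label{prop:products}
If $F:\Dat\to\Copow(\Vectop)$ preserves finite products, then $V_\R=0$. Hence no
sensitive functor, of any width, preserves finite products.
\end{proposition}

\begin{proof}
Put $X=1+\R$ and $o=\inl:1\to X$. Define $m:X\times X\to X$ by
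$m(\inr\,x,\inr\,y)=\inr\,x$, and by $o$ on the other three branches. Then
$$
m\pair{1,1}=1,\qquad m\pair{1,o!}=o!=m\pair{o!,1}.
$$
Let $a\in A_X$ be the point selected by $F(o)$, and write the backward map of
$F(m)$ at $(a,a)$ as $(\alpha,\beta):V_X\to V_X\oplus V_X$. The backward maps of
$F(o!)$ vanish because $V_1=0$. The three equations therefore give
$\alpha+\beta=1$, $\alpha=0$, and $\beta=0$. So $V_X=0$. Since $\R$ is a retract of
$X$, also $V_\R=0$. \qed
\end{proof}

The semifunctor of~\cite{LSV26} thus cannot be made into a functor that is
homomorphic for tuples. We look for plain functors from now on.

\section{Finite-dimensional representations of algebraic theories}
\label{sec:reps}

In this section $\Th$ is any Lawvere theory with generator $\R$ and a constant $c$;
no interpretation in $\RR$ is needed. We also write $c$ for any arrow with constant
value $(c,\dots,c)$. Let $j_l:\R\to\R^n$ place its argument in position $l$ and $c$
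in all other positions.

A \emph{representation} is a functor $M$ from $\Th$ to finite-dimensional real
vector spaces. It is \emph{active} if $M(\R^0)=0$ and $M(\R)\ne0$. Put
$$
g_M(n)=\dim M(\R^n).
$$
There are two evident sources of active representations. A nonzero linear model
$L$ gives $\R^n\mapsto L^n$, with $g(n)=n\dim L$. A nontrivial finite model $B$
gives the kernel of the sum-of-coefficients map $\RR[B^n]\to\RR$, with
$g(n)=|B|^n-1$. We will show that no theory has an active representation unless it
has one of these.

\subsection{Dimensions and linear models}

The first lemma is the usual cross-effect decomposition~\cite{EM54}.

\begin{lemma}[Binomial expansion]
\label{lem:binomial}
If $M$ is active, there are integers $a_k\ge0$, with $a_1\ge1$, such that
$g_M(n)=\sum_{k\ge1}a_k\binom nk$ for all $n$. In particular $g_M(n)\ge n$.
\end{lemma}

\begin{proof}
Let $e_i$ be the image under $M$ of the endomorphism of $\R^n$ that resets
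coordinate $i$ to $c$. The $e_i$ are commuting idempotents. For
$S\subseteq\{1,\dots,n\}$, let $a(S)$ be the rank of
$\prod_{i\in S}(1-e_i)\prod_{i\notin S}e_i$. Resetting the coordinates outside $S$
is an idempotent that splits through $\R^{|S|}$, so
$\sum_{S'\subseteq S}a(S')=g_M(|S|)$. By M\"obius inversion, $a(S)$ is a number
$a_{|S|}$ depending only on $|S|$. Finally, $a_0=0$ and $a_1=g_M(1)$. \qed
\end{proof}

\begin{lemma}[Linearity test]
\label{lem:test}
Let $M$ be active, and suppose that, for every $t:\R\to\R$,
\begin{equation}\label{eq:test}
M\pair{1,t}=M\pair{1,c}+M\pair{c,t}:M(\R)\longrightarrow M(\R^2).
\end{equation}
Then $M(\R)$ carries a linear model of $\Th$.
\end{lemma}

\begin{proof}
Call an arrow closed if it factors through $\R^0$; the functor $M$ sends such
arrows to zero. Let $f=\pair{t_1,\dots,t_n}:\R\to\R^n$.

Suppose first that $t_l$ is closed. Then \eqref{eq:test} gives
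$M\pair{1,t_l}=M\pair{1,c}$. We have $f=h\pair{1,t_l}$, where $h(x,y)$ is $f(x)$
with entry $l$ replaced by $y$. Hence a closed entry can be replaced by $c$
without changing $M(f)$.

For arbitrary $t_l$, write $f=h'\pair{1,1}$, where $h'(x,y)$ is $f(x)$ with entry
$l$ replaced by $t_l(y)$. By \eqref{eq:test} and the preceding paragraph,
$$
M(f)=M(h'\pair{1,c})+M(h'\pair{c,1})=M(f')+M(j_lt_l),
$$
where $f'$ is $f$ with entry $l$ replaced by $c$. Repeating this for each entry
gives $M(f)=\sum_lM(j_lt_l)$.

It follows that $L(\R^n)=\sum_l\im M(j_l)$ is a subfunctor of $M$. The map
$M(\pi_kj_l)$ is the identity for $k=l$ and zero otherwise. So the projections
induce bijections $L(\R^n)\to M(\R)^n$, and $L$ preserves finite products. \qed
\end{proof}

\subsection{Finite models from spaces of functions}

Let $A$ be a model of $\Th$. A \emph{polynomial map} $A^m\to A^n$ is a tuple of term
operations in which some arguments have been fixed to elements of $A$. For
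functions $\psi_i$ on $A$, we write $\psi_1\otimes\dots\otimes\psi_n$ for
$x\mapsto\prod_i\psi_i(x_i)$.

\begin{proposition}[Function-space alternative]
\label{prop:functions}
For each $n\ge0$, let $W_n\subseteq\CC^{A^n}$ be a finite-dimensional subspace.
Suppose that the $W_n$ are closed under precomposition with polynomial maps and
that $W_1$ contains a nonconstant function. Then at least one of the following
holds.
\begin{enumerate}
\item The theory $\Th$ has a nonzero linear model.
\item The model $A$ has a nontrivial finite quotient $B$ such that every function
on $A^n$ factoring through $B^n$ lies in $W_n$, for all $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every $W_n$ contains the constant functions. Let $W_n^\circ\subseteq W_n$ consist of
the functions that vanish whenever some argument is $c$. Then $W_1^\circ\ne0$.

\smallskip\noindent\emph{Case 1: some $W_n^\circ$ is zero.}
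Choose $d\ge1$ with $W_d^\circ\ne0$ and $W_{d+1}^\circ=0$. Let $U_n\subseteq W_n$ be
spanned by the constants and the functions $h(x)=f(x,b)$, where $b\in A^{d-1}$ and
$f\in W_{n+d-1}$ vanishes whenever one of its last $d-1$ arguments is $c$. The $U_n$
are closed under precomposition with arrows of $\Th$.

Put $\partial_ih(x)=h(x)-h(x[i:=c])$. Take distinct $i,k\le n$, and fix all
coordinates of $x$ except $x_i$ and $x_k$. The function
$(x_i,x_k,b)\mapsto\partial_i\partial_kf(x,b)$ lies in $W_{d+1}^\circ$, so it is zero.
Hence $\partial_ih$ depends only on $x_i$, and telescoping gives
$$
h(x)-h(c)=\sum_i\bigl(h(j_ix_i)-h(c)\bigr).
$$
The map $(U_1/\CC)^n\to U_n/\CC$, $(h_i)\mapsto\sum_ih_i\pi_i$, is therefore
surjective. Restriction along the $j_i$ shows that it is injective. A nonzero
element of $W_d^\circ$ has a nonconstant slice, so $U_1/\CC\ne0$. The duals
$(U_n/\CC)^*$, regarded as real spaces, form a nonzero linear model.

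\smallskip\noindent\emph{Case 2: every $W_n^\circ$ is nonzero.}
We first find a nonzero $\varphi\in W_1^\circ$ with $\varphi^{\otimes n}\in W_n$ for all
$n$. Put $E=W_1^\circ$ and $r=\dim E$. Choose points $b_1,\dots,b_r\in A$ and a basis
$\varphi_1,\dots,\varphi_r$ of $E$ with $\varphi_i(b_k)=\delta_{ik}$. A function
$f\in W_n^\circ$ lies in $E$ in each variable separately, so
\begin{equation}\label{eq:tensor}
f=\sum_{k_1,\dots,k_n}f(b_{k_1},\dots,b_{k_n})\,
\varphi_{k_1}\otimes\dots\otimes\varphi_{k_n}\in E^{\otimes n}.
\end{equation}

Let $S_n$ be the space of symmetric functions in $W_n^\circ$, with $S_0=\CC$. We claim
that $S_n\ne0$. By \eqref{eq:tensor}, a nonzero element of $W_{rn}^\circ$ is nonzero
at some tuple of the chosen points. Some $b_k$ occurs at least $n$ times in this
tuple. Leaving $n$ of those positions free and fixing the rest gives
$f\in W_n^\circ$ with $f(b_k,\dots,b_k)\ne0$. The symmetrization of $f$ is then a
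nonzero element of $S_n$.

Let $P_n$ be the degree-$n$ part of $\CC[z_1,\dots,z_r]$. The pairing
$$
\pair{f,z_{k_1}\cdots z_{k_n}}=f(b_{k_1},\dots,b_{k_n})
$$
identifies the symmetric tensors in $E^{\otimes n}$ with the dual of $P_n$. Let
$I_n\subseteq P_n$ be the annihilator of $S_n$. For $f\in S_{n+1}$ and $Q\in I_n$, we
have $f(b_k,-)\in S_n$, and hence
$$
\pair{f,z_kQ}=\pair{f(b_k,-),Q}=0.
$$
So $I=\bigoplus_nI_n$ is a homogeneous ideal, and $I_n\ne P_n$ for every $n$. By the
projective Nullstellensatz, $I$ has a common zero $\zeta\in\CC^r\setminus\{0\}$. Put
$\varphi=\sum_k\zeta_k\varphi_k$. Under the pairing, $\varphi^{\otimes n}$ is evaluation
at $\zeta$. It annihilates $I_n$, so it lies in $S_n$.

Now let $\mathcal A\subseteq\CC^A$ be the unital algebra generated by the functions
$\varphi p$, for all polynomial maps $p:A\to A$. If
$\psi_1,\dots,\psi_n\in\mathcal A$, then $\psi_1\otimes\dots\otimes\psi_n$ is a linear
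combination of tensor powers of $\varphi$ precomposed with polynomial maps. Thus
\begin{equation}\label{eq:algebra}
\mathcal A^{\otimes n}\subseteq W_n,
\end{equation}
and in particular $\mathcal A$ is finite-dimensional.

Identify two elements of $A$ when every function in $\mathcal A$ agrees on them.
This relation is preserved by unary polynomial maps, so it is a congruence. Let
$B$ be the quotient. A unital algebra of functions that separates points
interpolates arbitrary values on every finite set. Hence
$|B|\le\dim\mathcal A$ and $\mathcal A=\CC^B$. Since $\varphi\ne0$ and
$\varphi(c)=0$, the model $B$ is nontrivial. Statement (2) is now
\eqref{eq:algebra}. \qed
\end{proof}

\subsection{The growth dichotomy}

It remains to turn a representation into spaces of functions. We use matrix
coefficients on the free model with one generator. Write
$M^\vee(X)=\operatorname{Hom}_\RR(M(X),\CC)$.

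\begin{theorem}[Growth dichotomy]
\label{thm:growth}
Let $\Th$ be a Lawvere theory with a constant and with no nonzero linear model. For
every active representation $M$ there is a nontrivial finite model $B$ such that
$$
g_M(n)\ge\frac{|B|^n-1}{|B|-1}\qquad(n\ge0).
$$
Moreover, the contravariant functor $\R^n\mapsto\CC^{B^n}$ is a subquotient of
$\R^n\mapsto M^\vee(\R\times\R^n)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:test}, there are $t:\R\to\R$ and $v\in M(\R)$ with
\begin{equation}\label{eq:witness}
M\pair{1,t}v\ne M\pair{1,c}v+M\pair{c,t}v.
\end{equation}
Let $N_n$ be the cokernel of $M\pair{c,1}:M(\R^n)\to M(\R\times\R^n)$. This map is
split injective, so $\dim N_n=g_M(n+1)-g_M(n)$.

Let $A=\Th(\R,\R)$ be the free model on one generator, so that
$A^n=\Th(\R,\R^n)$. For $a\in A^n$, let $[a]\in N_n$ be the class of $M\pair{1,a}v$.
Every polynomial map $A^n\to A^m$ has the form $a\mapsto p\pair{1,a}$ for an arrow
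$p:\R\times\R^n\to\R^m$. Since
$$
\pair{\pi_1,p}\pair{c,1}=\pair{c,1}\,p\pair{c,1},
$$
the map $M\pair{\pi_1,p}$ descends to a map $N_n\to N_m$. It sends $[a]$ to
$[p\pair{1,a}]$. Therefore the spaces
$$
W_n=\bigl\{a\mapsto\lambda[a]\bigm|\lambda\in\operatorname{Hom}_\RR(N_n,\CC)\bigr\}
$$
are closed under precomposition with polynomial maps, and
$\dim_\CC W_n\le\dim_\RR N_n$.

We claim that $[t]\ne[c]$. Otherwise $M\pair{1,t}v-M\pair{1,c}v=M\pair{c,1}v'$ for
some $v'$. Applying $M(\pi_2)$ gives $v'=M(t)v$, which contradicts
\eqref{eq:witness}. So $W_1$ contains a nonconstant function.

Proposition~\ref{prop:functions} now gives a nontrivial finite quotient $B$ of $A$
with $\CC^{B^n}\subseteq W_n$. Hence $g_M(n+1)-g_M(n)\ge|B|^n$, and summing gives the
bound. Finally, $W_n$ is a quotient of the subspace
$\operatorname{Hom}_\RR(N_n,\CC)$ of $M^\vee(\R\times\R^n)$. All these maps are natural
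in $\R^n$. \qed
\end{proof}

The bound cannot be improved in this generality. For the theory of vector spaces
over $\mathbb F_q$, let $M(\R^n)$ have the lines of $\mathbb F_q^n$ as a basis. A linear
map sends a line to its image, or to zero if it kills the line. Then
$g_M(n)=(q^n-1)/(q-1)$.

\begin{corollary}[Existence of representations]
A Lawvere theory with a constant has a representation not isomorphic to a constant
functor if and only if it has a nonzero linear model or a nontrivial finite model.
\end{corollary}

\begin{proof}
The two examples at the start of the section prove sufficiency. Conversely, let $M$
be nonconstant. The natural map $M(!):M(X)\to M(\R^0)$ is split surjective, so its
kernel $\overline M(X)$ is nonzero for some $X=\R^m$. Then $X\mapsto\overline M(X^m)$
is active, and Theorem~\ref{thm:growth} applies. \qed
\end{proof}

For polynomial arithmetic the factor $|B|-1$ can be removed.

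\begin{proposition}[Polynomial theories]
\label{prop:rings}
Let $k$ be a commutative ring, and let $M$ be an active representation of the
theory of commutative $k$-algebras. Then $k$ has a finite residue field. If $q$ is
the least size of such a field, then $g_M(n)\ge q^n-1$ for all $n\ge2$.
\end{proposition}

\begin{proof}
In a linear model the constants $0$ and $1$ coincide, so
$x=1\cdot x=0\cdot x=0$. Theorem~\ref{thm:growth} therefore applies and gives a
finite $k$-algebra $B$ with $1\ne0$.

Fix $n\ge2$. The translation group $k^n$ acts on $M^\vee(\R^n)$. Translation of the
last coordinate by $1$ acts on the subquotient $\CC^{B^{n-1}}$ by a nonidentity
permutation matrix, so it has an eigenvalue different from $1$ on $M^\vee(\R^n)$.
Translations commute, so the corresponding eigenspace contains a common
eigenvector. Its character $\chi:k^n\to\CC^\times$ is nontrivial.

The group generated by the elementary $n\times n$ matrices over $k$ also acts on
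$M^\vee(\R^n)$, and it normalizes the translations. Every character in the orbit of
$\chi$ thus has an eigenvector. Eigenvectors for distinct characters are
independent, so the orbit has at most $g_M(n)$ elements.

Write $\chi=(\chi_1,\dots,\chi_n)$, with each $\chi_i$ in the $k$-module
$\operatorname{Hom}(k,\CC^\times)$. In additive notation, elementary matrices replace
$\chi_l$ by $\chi_l+a\chi_i$, for $l\ne i$ and $a\in k$. Since the orbit is finite,
each $k\chi_i$ is finite. So $Q=\sum_ik\chi_i$ is a finite nonzero $k$-module, and it
has a quotient $k/\mathfrak m$ that is a finite field. The image of $\chi$ in
$(k/\mathfrak m)^n$ is nonzero, because the $\chi_i$ generate $Q$. As $n\ge2$, the
elementary matrices generate a group that is transitive on the nonzero vectors of
$(k/\mathfrak m)^n$. The orbit therefore has at least
$|k/\mathfrak m|^n-1\ge q^n-1$ elements. \qed
\end{proof}

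\section{An identity-preserving simply typed transformation}
\label{sec:construction}

We return to the source language of Section~\ref{sec:setting}. An active
representation supplies the backward maps on the inactive branches.
Lemma~\ref{lem:binomial} then tells us how many exterior powers of the derivative
are needed on the active one.

\subsection{Rectifications from representations}

Let $\Dat_*$ be the category of pairs $(\tau,x)$ with $x\in\sem\tau$. Its arrows are
the arrows of $\Dat$ that preserve the chosen points.

\begin{theorem}[Construction]
\label{thm:construction}
Every active representation $M$ of $\Th$ gives a rectification whose width at each
type $\sum_i\R^{n_i}$ is $\sum_ig_M(n_i)$.
\end{theorem}

\begin{proof}
Put $\widetilde M(\tau)=\bigoplus_iM(\R^{n_i})$. An arrow $t=(u,(t_i))$ acts by sending
summand $i$ to summand $u(i)$ through $M(t_i)$. For $x$ in branch $i$, put
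$$
K(\tau,x)=\widetilde M(\tau)/M(\R^{n_i}),\qquad T(\tau,x)=\RR^{n_i}.
$$
Since $t$ sends $x$ into branch $u(i)$, the map $\widetilde M(t)$ descends to the
quotients, and $K$ is a functor on $\Dat_*$. The Jacobian makes $T$ a functor on
$\Dat_*$; it is well defined because the equations hold in $\RR$. With $a_k$ as in
Lemma~\ref{lem:binomial}, define
$$
G=K\oplus\bigoplus_{k\ge1}\bigl(\Lambda^kT\bigr)^{\oplus a_k}.
$$
At a point of branch $i$,
$$
\dim G(\tau,x)=\sum_{l\ne i}g_M(n_l)+\sum_{k\ge1}a_k\binom{n_i}k=\sum_lg_M(n_l).
$$
This is independent of $x$. Choose a space $V_\tau$ of this dimension, and identify
each $G(\tau,x)^*$ with it. The transposes of the maps $G(t)$ are then the backward
maps of a functor $F$ with $F(\tau)=(\sem\tau,V_\tau)$. Since $a_1\ge1$, the functor
$T$ is a direct summand of $G$. This gives $\iota$ and $\rho$. \qed
\end{proof}

The identifications can be chosen to depend only on the branch. On each branch,
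the entries of a backward matrix are then constants and minors of the Jacobian.

\subsection{Two explicit cases}

Suppose that $L$ is a one-dimensional linear model. Then
$V_\tau=\bigoplus_l\RR^{n_l}$, which is the ambient space that \cite{LSV26} assigns to
$\sum_l\R^{n_l}$. At a point $x$ of branch $i$, the construction gives
$$
\bigl(F(t)^*_x\,\bar y\bigr)_l=
\begin{cases}
Dt_i(x)\tr\,\bar y_{u(i)},&l=i,\\
0,&l\ne i\text{ and }u(l)=u(i),\\
L(t_l)\tr\,\bar y_{u(l)},&u(l)\ne u(i).
\end{cases}
$$
Formula \eqref{eq:ambient} has zero in the last line, and this is the only
difference.

If no equations are declared, we may interpret every primitive in $L=\RR$ by the
zero map. An inactive branch then propagates cotangents through copied variables
and through nothing else. A one-dimensional model also exists for constant
folding, the abelian group laws for $+$, and the commutative monoid laws for
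$\cdot$ taken together: interpret both binary operations by addition, negation by
negation, and all literals by $0$.

At the other extreme, adding the constant functor at $\RR^{(\mathbb N)}$ to $T^*$ gives
a rectification of countably infinite width for every theory.

\section{Optimality of the ambient width}
\label{sec:optimality}

We now reverse the construction. Every sensitive functor of finite width contains
an active representation, which accounts for its width branch by branch.

\subsection{Representations from functors}

\begin{theorem}[Extraction]
\label{thm:extraction}
Let $F:\Dat\to\Copow(\Vectop)$ be sensitive and of finite width. There is an active
representation $M$ of $\Th$ such that
$$
\dim V_\tau\ge\sum_{i\in I}g_M(n_i)
$$
for every $\tau=\sum_{i\in I}\R^{n_i}$ with at least two branches.
\end{theorem}

\begin{proof}
Put $b(\tau)=\dim V_\tau$, and fix $a\in A_1$ witnessing sensitivity. For a closed
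term $x:1\to\tau$, put $G(\tau,x)=V_\tau^*$. For $t:\tau\to\sigma$, let
$G(t):G(\tau,x)\to G(\sigma,tx)$ be the transpose of $F(t)^*_{F(x)(a)}$. Then $G$ is a
functor on types with a chosen closed term. If an idempotent $\varepsilon$ of
$(\tau,x)$ splits through $\tau'$, then $\rank G(\varepsilon)=b(\tau')$, because $G$
preserves identities.

For $X$ in $\Th$, define
$$
M(X)=\ker\bigl(G(1+{!}):G(1+X,\inl)\longrightarrow G(1+1,\inl)\bigr).
$$
This is a representation with $M(\R^0)=0$. The arrow $1+{!}$ has the section $1+c$.
So, for the idempotent $\varepsilon=1+c!$ of $(1+\R^n,\inl)$,
\begin{equation}\label{eq:rank}
g_M(n)=b(1+\R^n)-b(1+1)=\rank\bigl(1-G(\varepsilon)\bigr).
\end{equation}

Suppose that $M(\R)=0$, so that $b(1+\R)=b(1+1)$. Consider $1+c!$ at the other base
point, $(1+\R,\inr\,c)$. Its image under $G$ is an idempotent of full rank, and hence
the identity. Since $c!=[c,1]\,(1+c!)\,\inr$ and $[c,1]\,\inr=1$, it follows that
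$G(c!)=1$ on $G(\R,c)$. This contradicts sensitivity. Thus $M$ is active.

Now let $\tau$ have at least two branches. Let $\varepsilon_i:\tau\to\tau$ reset the
payload of branch $i$ to $c$ and fix all other branches. Choose as base point the
value $c$ in any branch, and put $e_i=G(\varepsilon_i)$. These are commuting
idempotents, so the idempotents
$$
(1-e_i)\prod_{l\ne i}e_l\qquad(i\in I)
$$
are pairwise orthogonal. Let $\tau_\varnothing$ be obtained from $\tau$ by replacing
every payload by $1$, and $\tau_i$ by replacing every payload except the $i$-th. The
displayed idempotent has rank $b(\tau_i)-b(\tau_\varnothing)$. Therefore
$$
b(\tau)\ge\sum_{i\in I}\bigl(b(\tau_i)-b(\tau_\varnothing)\bigr).
$$

Fix $i$, choose a branch $l\ne i$, and take its unique value as base point of
$\tau_i$. Write $\varepsilon_i$ also for the endomorphism of $\tau_i$ that resets branch
$i$. Let $s:1+\R^{n_i}\to\tau_i$ be the inclusion of branches $l$ and $i$. It has a
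retraction, which sends every branch except $i$ to $\inl$, and it satisfies
$\varepsilon_is=s\varepsilon$. So $G(s)$ is injective and intertwines the two idempotents.
By \eqref{eq:rank},
$$
b(\tau_i)-b(\tau_\varnothing)=\rank\bigl(1-G(\varepsilon_i)\bigr)
\ge\rank\bigl(1-G(\varepsilon)\bigr)=g_M(n_i).
$$
Summing over $i$ proves the theorem. \qed
\end{proof}

\subsection{The width trichotomy}

When finite-width rectifications exist, let $w(\tau)$ be their least width at
$\tau$. For a type with at least two branches,
Theorems~\ref{thm:construction} and~\ref{thm:extraction} give
\begin{equation}\label{eq:exact}
w\Bigl(\sum_i\R^{n_i}\Bigr)=\min_{M\text{ active}}\ \sum_ig_M(n_i).
\end{equation}
The minimum over all sensitive functors of finite width is the same.

\begin{theorem}[Width trichotomy]
\label{thm:main}
Under the source-language assumption, exactly one of the following cases occurs.
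The bounds hold for every $\tau=\sum_i\R^{n_i}$ with at least two branches.
\begin{enumerate}
\item The theory $\Th$ has a nonzero linear model. If $d$ is the least dimension of
such a model, then
$$
\sum_in_i\ \le\ w(\tau)\ \le\ d\sum_in_i.
$$
\item The theory $\Th$ has no nonzero linear model, but has a nontrivial finite
model. If $q$ is the least size of such a model, then
$$
\sum_i\frac{q^{n_i}-1}{q-1}\ \le\ w(\tau)\ \le\ \sum_i\bigl(q^{n_i}-1\bigr).
$$
\item The theory $\Th$ has neither kind of model. Then there is no sensitive functor
of finite width, and in particular no rectification of finite width.
\end{enumerate}
The lower bounds hold for every sensitive functor of finite width. In each of the
first two cases, a single rectification meets the upper bound at all types.
\end{theorem}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:construction} to the representation
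defined by a smallest linear or finite model. For the other assertions,
Theorem~\ref{thm:extraction} supplies an active representation. In case (1),
Lemma~\ref{lem:binomial} gives the lower bound. In case (2),
Theorem~\ref{thm:growth} gives it, since $|B|\ge q$. In case (3), the representation
would contradict Theorem~\ref{thm:growth}. \qed
\end{proof}

\begin{corollary}[Direct-sum carriers]
There is a rectification of width $\sum_in_i$ at every type $\sum_i\R^{n_i}$ if and
only if $\Th$ has a one-dimensional linear model.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:construction}. Conversely, the type $1+\R^2$ and
Theorem~\ref{thm:extraction} give an active $M$ with $g_M(2)\le2$. By
Lemma~\ref{lem:binomial}, $g_M(1)=1$ and $g_M(2)=2$. The map $M(\R^2)\to M(\R)^2$
induced by the projections is split by $M(j_1)$ and $M(j_2)$, so it is bijective.
Both sides of \eqref{eq:test} have the projections $1$ and $M(t)$. They are therefore
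equal, and Lemma~\ref{lem:test} applies. \qed
\end{proof}

Even in this best case, the semifunctor can be much narrower than any functor. Its
width at $(1+\R)^m$ is $m$. This type is isomorphic to
$\sum_{S\subseteq\{1,\dots,m\}}\R^{|S|}$, so every sensitive functor of finite width has
width at least $m2^{m-1}$ there, whatever the equations.

\subsection{Arithmetic equations}

The two equations $0\cdot x=0$ and $1\cdot x=x$ already exclude nonzero linear
models. Any language that declares both is therefore in case (2) or (3). For the
ring laws, the width can be computed.

\begin{corollary}[Polynomial arithmetic]
\label{cor:rings}
Let $k$ be a subring of $\RR$. Suppose that the primitives include $+$, $-$, $\cdot$,
and a literal for each element of $k$. Suppose that the declared equations are
exactly the commutative ring laws and the addition and multiplication tables of
$k$; any further primitives satisfy no declared equations.

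A rectification of finite width exists if and only if $k$ has a finite residue
field. If $q$ is the least size of such a field, then
$$
w\Bigl(\sum_i\R^{n_i}\Bigr)=\sum_i\bigl(q^{n_i}-1\bigr)
$$
for every type with at least two branches, provided that $q=2$ or no $n_i$ equals
$1$.
\end{corollary}

\begin{proof}
A finite residue field is a model, with the further primitives interpreted
arbitrarily. This gives existence and the upper bound. Conversely, an active
representation of $\Th$ restricts to one of the theory of commutative $k$-algebras.
Apply Proposition~\ref{prop:rings} and \eqref{eq:exact}, using $g_M(0)=0$ and
$g_M(1)\ge1$ for the branches with $n_i\le1$. \qed
\end{proof}

For $k=\mathbb Z$ we obtain $q=2$. For the dyadic rationals $k=\mathbb Z[1/2]$, which
contain the values of all finite binary floating-point literals, we obtain $q=3$.
The field $\mathbb Q$ has no finite residue field. Declaring further equations cannot
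create models. Hence, in a language with $+$, $-$, $\cdot$, and rational literals, no
sensitive functor of finite width can depend only on the denotations of programs.

Case (3) also occurs with finitely many equations. Add to the ring laws a primitive
$s(x,y)=1/(1+x^2+y^2)$, with the equation
$$
(1+x^2+y^2)\cdot s(x,y)=1.
$$
A nontrivial finite model would be a commutative ring with a finite residue field.
In every finite field $-1$ is a sum of two squares, so some $1+x^2+y^2$ would not be
invertible. There is thus no nontrivial finite model, and no finite-width
rectification.

\section{Related work and scope}

The closest work is that of Lucatelli Nunes, Simm, and V\'ak\'ar~\cite{LSV26}. It
provides the ambient semantics, the coproduct obstruction, and the semifunctor
whose rectification we study, building on basic and expressive
CHAD~\cite{VS22,LV23} and on the theory of semifunctors~\cite{Hay85,HM95}. To our
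knowledge, the existence and size of identity-preserving replacements have not
been considered. Dual-number methods~\cite{HSV20,BMP20} are simply typed and
functorial, but they carry derivative information inside the transformed values.
Our bounds concern a separate cotangent space and do not apply to them. Dimension
is also distinct from run-time cost, which sparse representations can
reduce~\cite{SV24}.

Cross-effects go back to Eilenberg and Mac Lane~\cite{EM54}; for polynomial functors
on nonadditive theories see~\cite{HV11,HPV15}. Lemma~\ref{lem:binomial} is standard,
and Lemma~\ref{lem:test} and Case~1 of Proposition~\ref{prop:functions} adapt the
familiar additivity of a top cross-effect. The nearest predecessor of
Theorem~\ref{thm:growth} is due to Djament, Touz\'e, and Vespa~\cite{DTV19}. For an
additive source and an algebraically closed field, they decompose every simple
functor with finite-dimensional values as the tensor product of a polynomial
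functor and a functor that factors through finite hom-sets. For theories of
modules, this describes the alternative between linear and finite models more
finely than we do. Our theorem gives no such decomposition, but it needs neither
additivity nor a zero object, and both fail for polynomial arithmetic. The search
for $\varphi$ in Case~2 uses Macaulay's inverse systems~\cite{Mac16}. It is an
elementary rank-one instance of the picture given by Sam and Snowden for spectra of
twisted commutative algebras~\cite{SS17}.

Our constructions take values in the concrete model $\Copow(\Vectop)$. We do not
claim that they are functors into a syntactic target modulo its own equations, and
the extension to function types is set-theoretic. The lower bounds do apply to
syntactic targets, whenever the composite with the concrete interpretation is
sensitive and of finite width. For a general theory, Theorem~\ref{thm:main}
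determines the width up to the factor $d$ or $q-1$.

\section{Conclusion}

Simply typed reverse AD with variants can preserve identities at finite width
exactly when the equations of the primitives have a nonzero linear model or a
nontrivial finite model. With a linear model, the width at $1+\mathsf{real}^n$ is
linear in $n$; with only finite models, it is exponential. For arithmetic over the
rationals neither exists, so a compositional transformation into the
constant-cotangent model with correct, finite-dimensional backpropagators cannot
preserve identities.

\appendix

\section{Extension to function types}
\label{app:higher}

Write $|\tau|$ for the index set of $\Ddep(\tau)$, and let $\mathsf{Syn}_*$ be the
category of pairs $(\tau,x)$ with $\tau$ in $\Synp$ and $x\in|\tau|$. The fibres of
$\Ddep$ form a functor $T^*:\mathsf{Syn}_*^{\mathrm{op}}\to\Vect$. Up to isomorphism, a
rectification on $\Synp$ is a functor $T^*\oplus H$ whose dimension at $(\tau,x)$
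depends only on $\tau$. The same description holds on $\Dat$, with $H=\ker\rho$. Every
rectification on $\Synp$ restricts along the canonical functor $\Dat\to\Synp$. We prove
the converse.

We use two standard facts. First, $\Fam(\Vectop)$ is bicartesian closed, and the
index set of $Y^X$ is the set of arrows $X\to Y$~\cite{LV23,LSV26}. Second, let $N$ be a
finite-product-preserving functor from a bicartesian closed category $\mathcal C$ to a
presheaf category. Then the category of triples $(X,Q,Q\to NX)$ is bicartesian
closed, its finite products and coproducts are computed componentwise, and its
projection to $\mathcal C$ preserves the structure~\cite{CJ95,FDB06}. Our use of this
gluing category follows the usual proof of conservativity.

\begin{proposition}[Higher-order extension]
Every rectification on $\Dat$ is, up to isomorphism, the restriction of a
rectification on $\Synp$.
\end{proposition}

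\begin{proof}
Write the given rectification as $T^*\oplus H$.

\smallskip\noindent\emph{Extending $H$.}
For $X$ in $\Fam(\Vectop)$, let $NX$ be the presheaf
$\R^n\mapsto\Fam(\Vectop)(\Ddep\R^n,X)$ on $\Th$. Let $\mathcal E$ be the gluing category
of $N$. Interpret $\R^n$ by $\Ddep\R^n$, the representable presheaf $\Th(-,\R^n)$, and the
action of $\Ddep$ on arrows. This gives a bicartesian closed functor
$\Gamma:\Synp\to\mathcal E$ lifting $\Ddep$.

The presheaf component of $\Gamma(\sum_i\R^{n_i})$ is $\coprod_i\Th(-,\R^{n_i})$. By the
Yoneda lemma, a map between two such presheaves is an arrow $t$ of $\Dat$. Evaluating
the gluing condition at the identity of each $\R^{n_i}$ forces the other component to
be $\Ddep(t)$. So $\Gamma$ is fully faithful on $\Dat$.

Let $\mathcal E_*$ be the category of objects of $\mathcal E$ with a chosen index of their
family component. Then $\Dat_*\to\mathcal E_*$ is fully faithful, and $\Dat_*$ is small.
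The left Kan extension of $H$ to $\mathcal E_*^{\mathrm{op}}$ therefore exists and restricts
to $H$. Composing it with $\Gamma$ gives an extension $H'$ of $H$ to
$\mathsf{Syn}_*^{\mathrm{op}}$.

\smallskip\noindent\emph{Classifying types.}
Call $\tau$ \emph{large} if $|\tau|$ has cardinality greater than that of the
continuum, $\mathfrak c$. We show by induction that every type is large or isomorphic to
an object of $\Dat$, and that $\tau$ has a closed term whenever $|\tau|\ne\varnothing$.
Note that an object of $\Dat$ with finitely many values is a finite sum of copies of
$1$, and that every other object has exactly $\mathfrak c$ values.

Ground types, $0$, $1$, and sums are immediate. A product with an empty factor is
isomorphic to $0$. Any other product has a closed term, and is large if one of its
factors is large and isomorphic to an object of $\Dat$ otherwise.

Consider $\sigma\to\tau$. If $|\sigma|$ is finite, this type is isomorphic to a finite
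power of $\tau$. Otherwise $|\sigma|$ has at least $\mathfrak c$ elements and $\sigma$ has a
closed term. If $|\tau|$ is empty, then $\tau\cong0$. Evaluation at that closed term
gives an arrow from $\sigma\to\tau$ to $0$, so the function type is isomorphic to $0$.
If $|\tau|$ is a singleton, then $\tau\cong1$, and so is the function type. If $|\tau|$ has
at least two elements, then the function type is large, because every function
$|\sigma|\to|\tau|$ underlies an arrow with zero backward maps. In the last two cases a
constant function is a closed term.

\smallskip\noindent\emph{Equalizing dimensions.}
Fix a set $\Omega$ of cardinality greater than $\mathfrak c$. For a set $S$, let $P(S)$ be
the free vector space on the functions $S\to\Omega$, modulo the span of those whose
image has cardinality at most $\mathfrak c$. Precomposition makes $P$ a contravariant
functor, and $P(S)=0$ exactly when $S$ has at most $\mathfrak c$ elements.

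Since $\mathsf{Syn}_*$ is small, there is an infinite cardinal $\lambda$ bounding the
dimensions of all $T^*(\tau,x)$, $H'(\tau,x)$, and $P(|\tau|)$. The functor
$$
(\tau,x)\longmapsto T^*(\tau,x)\oplus H'(\tau,x)\oplus P(|\tau|)^{\oplus\lambda}
$$
has dimension $\lambda$ at every point of a large type. Every other type is isomorphic
to an object of $\Dat$, where the functor agrees with the given rectification. Its
dimension thus depends only on $\tau$, as required. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMP20}
Brunel, A., Mazza, D., Pagani, M.: Backpropagation in the simply typed
lambda-calculus with linear negation. Proc. ACM Program. Lang. 4(POPL) (2020)

\bibitem{CJ95}
Carboni, A., Johnstone, P.: Connected limits, familial representability and Artin
glueing. Math. Struct. Comput. Sci. 5 (1995)

\bibitem{DTV19}
Djament, A., Touz\'e, A., Vespa, C.: D\'ecompositions \`a la Steinberg sur une
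cat\'egorie additive. arXiv:1904.09190

\bibitem{EM54}
Eilenberg, S., Mac Lane, S.: On the groups $H(\Pi,n)$, II. Ann. of Math. 60 (1954)

\bibitem{FDB06}
Fiore, M., Di Cosmo, R., Balat, V.: Remarks on isomorphisms in typed lambda calculi
with empty and sum types. Ann. Pure Appl. Logic 141 (2006)

\bibitem{HPV15}
Hartl, M., Pirashvili, T., Vespa, C.: Polynomial functors from algebras over a
set-operad and non-linear Mackey functors. arXiv:1209.1607

\bibitem{HV11}
Hartl, M., Vespa, C.: Quadratic functors on pointed categories. arXiv:0810.4502

\bibitem{Hay85}
Hayashi, S.: Adjunction of semifunctors: categorical structures in nonextensional
lambda calculus. Theor. Comput. Sci. 41 (1985)

\bibitem{HM95}
Hoofman, R., Moerdijk, I.: A remark on the theory of semi-functors. Math. Struct.
Comput. Sci. 5 (1995)

\bibitem{HSV20}
Huot, M., Staton, S., V\'ak\'ar, M.: Correctness of automatic differentiation via
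diffeologies and categorical gluing. In: FoSSaCS (2020)

\bibitem{Law63}
Lawvere, F.W.: Functorial Semantics of Algebraic Theories. Ph.D. thesis, Columbia
University (1963)

\bibitem{LSV26}
Lucatelli Nunes, F., Simm, D., V\'ak\'ar, M.: Simply typed reverse-mode automatic
differentiation with variants: denotational correctness via idempotent completion.
arXiv:2607.14453 (2026)

\bibitem{LV23}
Lucatelli Nunes, F., V\'ak\'ar, M.: CHAD for expressive total languages. Math. Struct.
Comput. Sci. 33 (2023)

\bibitem{Mac16}
Macaulay, F.S.: The Algebraic Theory of Modular Systems. Cambridge University Press
(1916)

\bibitem{SS17}
Sam, S.V, Snowden, A.: GL-equivariant modules over polynomial rings in infinitely
many variables. II. arXiv:1703.04516

\bibitem{SV24}
Smeding, T., V\'ak\'ar, M.: Efficient CHAD. Proc. ACM Program. Lang. 8(POPL) (2024)

\bibitem{VS22}
V\'ak\'ar, M., Smeding, T.: CHAD: Combinatory Homomorphic Automatic Differentiation.
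ACM Trans. Program. Lang. Syst. 44(3) (2022)

\end{thebibliography}

\end{document}
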